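# Quantitative support and near-minimax posterior contraction in Bayesian isotonic density regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang & Dunson (2011) modelled stochastically ordered conditional densities by a Dirichlet process mixture of normals with monotone component means, and proved a weak support theorem for the mixing process. We give a quantitative Kullback–Leibler support theorem for their spline mixture, with three of its hyperparameter specifications changed. The predictor is scalar, with a bounded density on the unit interval. The true log densities are β-Hölder in the response, with polynomially growing constants, and the densities satisfy a hazard-type lower bound. Stochastic ordering is the only condition linking different predictor values. For every β > 0, a Kullback–Leibler neighbourhood of size $\epsilon^2$ has prior probability at least $\exp(-\epsilon^{-1-2/\beta})$, up to logarithmic factors in the exponent, and no prior improves the power $1+2/\beta$ uniformly. The posterior contracts in integrated $L_1$ distance at the rate $n^{-\beta/(3\beta+2)}$, up to logarithmic factors, without knowledge of β. A lower bound shows that this exponent is minimax.

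*Some key words:* Adaptive estimation; Conditional density; Dependent Dirichlet process; Kullback–Leibler support; Minimax rate; Shape-preserving approximation; Stochastic ordering.

## 1. INTRODUCTION

When a response $Y$ is known to increase with a predictor $X$, it is natural to require that the conditional distribution functions satisfy $F_x(y)\ge F_{x'}(y)$ for all $y$ and all $x\le x'$. A prior that imposes this constraint should come close to every ordered family of interest. The accuracy of the posterior depends further on how much probability the prior places near the truth. This article studies that probability for mixtures of normals with monotone means.

Wang & Dunson (2011) introduced such mixtures for a continuous predictor, following work on finitely many groups by Hoff (2003) and Dunson & Peddada (2008). Their Theorem 2 states that a dependent Dirichlet process with fixed weights and nondecreasing atoms has full weak support on the ordered families, provided that its base measure has full support on the nondecreasing functions in the uniform metric. That result concerns the mixing measures, and its hypothesis excludes the spline base measure used in their computations. It gives no bound on prior probabilities and no conclusion about the posterior.

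More is known without the constraint. Barrientos et al. (2012), Pati et al. (2013) and Iturriaga et al. (2024) studied the support or consistency of dependent mixtures. Shen & Ghosal (2016), Norets & Pati (2017) and Norets & Stenborg Petterson (2026) obtained adaptive contraction rates for conditional densities, and minimax theory was developed by Efromovich (2007), Li et al. (2022) and Kunkel et al. (2026). These rates require smoothness in the predictor, and the procedures do not enforce an ordering.

Under the constraint, the rates known to us concern other targets. Isotonic distributional regression (Henzi et al., 2021) estimates the distribution functions. Mösching & Dümbgen (2020) derived rates for these and for quantiles, and Madrid Padilla et al. (2025) obtained mean squared error of order $n^{-2/3}$ for distribution functions without smoothness in $x$. Kim & Mak (2026) gave contraction rates for a monotone mean function under a spike-and-slab basis prior. We know of no earlier minimax rate or posterior contraction rate for densities whose dependence on a continuous predictor is restricted only by stochastic ordering.

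We obtain both, with exponent $\beta/(3\beta+2)$, over the classes of β-smooth densities defined in § 2.2. The family may jump in $x$, and the ordering need not be strict. The main difficulty is approximation. Normal mixtures are usually made to exploit smoothness above two by the bias correction of Kruijer et al. (2010). That correction is not a positive operator, and it can destroy the ordering where two distribution functions touch. We construct an order-preserving approximation of arbitrary order, using the component-specific variances already present in the model of Wang & Dunson (2011).

## 2. ORDERED CONDITIONAL DENSITIES

### 2.1. *The mixture model and its prior*

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent, where $X_i$ has density $q$ on $[0,1]$ and $Y_i$ given $X_i=x$ has density $f^0_x$ on the real line. Write $E_0$ for expectation under this distribution. With $\phi$ the standard normal density, the model is

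$$
f_x(y)=\sum_{h=1}^\infty p_h\tau_h^{1/2}\phi[\tau_h^{1/2}\{y-\mu_h(x)\}],\qquad p_h=V_h\prod_{l<h}(1-V_l), \tag{1}
$$

$$
\mu_h(x)=\gamma_{h0}+\sum_{l=1}^k\gamma_{hl}\min\{1,(kx-l+1)_+\}. \tag{2}
$$

Given the hyperparameters, the following variables are independent:

$$
V_h\sim{\rm Be}(1,\alpha),\quad \tau_h\sim{\rm Ga}(a_\tau,b_\tau),\quad \gamma_{h0}\sim N(m_0,\nu_0^{-1}),\quad \gamma_{hl}\sim\pi_0\delta_0+(1-\pi_0){\rm Exp}(\lambda)\quad(l\ge1).
$$

The shape $a_\tau>0$ is fixed, $m_0$ has a normal prior, and $\alpha,\lambda,\nu_0$ have gamma priors. So far this is the specification of Wang & Dunson (2011, § 3), with splines of degree one. We change it in three places.

(i) The number of basis functions is random, with ${\rm pr}(k)\ge c_1k^{-c_2}$ for all $k\ge1$ and some $c_1,c_2>0$.

(ii) The exclusion probability is $\pi_0=k/(k+1)$, in place of a beta prior.

(iii) The rate $b_\tau$ has a gamma prior.

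All hyperpriors are proper and independent. Denote the resulting prior by $\Pi$. It depends on neither the sample size nor the smoothness, and its draws are stochastically nondecreasing.

### 2.2. *Smoothness classes and distances*

For $\beta>0$, let the $C^\beta$ norm be the sum of the supremum norms of the derivatives of orders $0,\ldots,\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the last of these. For $A\ge1$, let $\mathcal F(\beta,A)$ consist of the stochastically nondecreasing families $\{f_x:x\in[0,1]\}$ that satisfy the following conditions.

*Assumption* 1. For all $x$ and $R\ge1$, $\|\log f_x\|_{C^\beta[-R,R]}\le AR^A$.

*Assumption* 2. For all $x$ and $y$, $f_x(y)\ge A^{-1}F_x(y)\{1-F_x(y)\}$.

Assumption 1 is of the kind used by Kruijer et al. (2010). Assumption 2 says that the log odds increase in $y$ at rate at least $1/A$, so the tails are exponential or lighter. Any finite normal mixture with fixed weights, fixed variances and bounded nondecreasing means lies in $\mathcal F(\beta,A)$ for each $\beta$ and some $A$. This includes both simulation models of Wang & Dunson (2011).

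Define

$$
d(f,g)=\int_0^1\!\!\int|f_x(y)-g_x(y)|\,dy\,q(x)\,dx,\qquad K_j(f)=E_0\left[\left\{\log\frac{f^0_X(Y)}{f_X(Y)}\right\}^j\right]\quad(j=1,2).
$$

## 3. SUPPORT OF THE PRIOR AND POSTERIOR CONTRACTION

Part (b) of the following theorem is our main result. All proofs are in the Appendix.

**THEOREM 1.** (a) *Let $f^0$ be any stochastically nondecreasing family of densities. Then $\Pi\{d(f,f^0)<\epsilon\}>0$ for every $\epsilon>0$. If also $E_0(Y^2)<\infty$ and $E_0\{\log^+f^0_X(Y)\}<\infty$, then $\Pi\{K_1(f)<\epsilon\}>0$ for every $\epsilon>0$.*

(b) *For every $\beta>0$ and $A\ge1$ there are $C,\epsilon_0>0$ such that, for all $f^0\in\mathcal F(\beta,A)$, $q\le A$ and $0<\epsilon<\epsilon_0$,*

$$
\Pi\{K_1(f)\le\epsilon^2,\ K_2(f)\le\epsilon^2\}\ge\exp\{-\epsilon^{-1-2/\beta}\log^C(1/\epsilon)\}.
$$

**THEOREM 2.** *For every $\beta>0$ and $A\ge1$ there is $C>0$ such that, with $r_n=n^{-\beta/(3\beta+2)}(\log n)^C$,*

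$$
E_0\,\Pi\{d(f,f^0)>r_n\mid (X_i,Y_i)_{i\le n}\}\to0
$$

*uniformly over $f^0\in\mathcal F(\beta,A)$ and $q\le A$. The posterior mean $\bar f_n$ is stochastically nondecreasing, and $E_0\,d(\bar f_n,f^0)\le2r_n$ for all large $n$, uniformly over the same set.*

Neither exponent can be improved by a different prior or estimator.

**THEOREM 3.** *Let $q=1$ and $\beta>0$, and let $A$ be sufficiently large, depending on $\beta$. There is $c>0$ such that, for all large $n$ and every estimator $\hat f$,*

$$
\sup_{f^0\in\mathcal F(\beta,A)}E_0\,d(\hat f,f^0)\ge c\,n^{-\beta/(3\beta+2)}.
$$

*Moreover, for all small $\epsilon$ and every prior $\Pi'$, some $f^0\in\mathcal F(\beta,A)$ has $\Pi'\{K_1(f)\le\epsilon^2\}\le\exp(-c\,\epsilon^{-1-2/\beta})$.*

*Remark* 1. With smoothness $\beta$ in $y$ and $\beta'$ in $x$, the usual unconstrained exponent is $1/(2+1/\beta+1/\beta')$. Ours corresponds to $\beta'=\beta/(\beta+1)$, which measures what the ordering contributes. As $\beta\to\infty$, the exponent tends to the value $1/3$ familiar from isotonic regression.

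*Remark* 2. We have not determined the best power of the logarithm. The results concern distances averaged over the predictor, and we make no claim for the original hyperparameter specification or for the submodel with a common variance.

## 4. APPROXIMATION BY MIXTURES WITH MONOTONE MEANS

Theorem 1(b) follows from a result that does not involve the prior. Define the size of a finite mixture of the form (1)–(2) as the number of components plus the number of nonzero coefficients $\gamma_{hl}$ with $l\ge1$.

**THEOREM 4.** *For every $\beta>0$ and $A\ge1$ there is $C>0$ such that the following holds for all small $\epsilon$. Let $\ell=\log(1/\epsilon)$, $k=\lceil\epsilon^{-4-2/\beta}\rceil$ and $f^0\in\mathcal F(\beta,A)$. There is a finite mixture $g$ of the form* (1)–(2), *with nondecreasing means, size at most $\epsilon^{-1-2/\beta}\ell^C$, $|\mu_h|\le C\ell$ and $1\le\tau_h\le\epsilon^{-C}$, such that*

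$$
\int_0^1\!\!\int\{g_x(y)^{1/2}-f_x^0(y)^{1/2}\}^2\,dy\,dx\le\epsilon^2\ell^C .
$$

To explain the construction, regard $F_x(y)-F_{x'}(y)$ as the mass that crosses $y$ when the predictor moves from $x$ to $x'$. Where this quantity nearly vanishes, nearby wide components can hardly move, and narrow components must carry the mass. Put $\sigma=\epsilon^{1/\beta}$. A smooth nonnegative function vanishes at least quadratically, so components of width about $2^{-j}\sigma$ need carry only a fraction $4^{-j}$ of the movement. This offsets their cost, which is $4^j$ times larger per unit of movement.

A component cannot change its variance, so the movement must also be shared among the widths in such a way that none runs out of mass anywhere. Once this is arranged, the construction becomes a network flow, which can be rounded to a small number of monotone paths. Location-scale mixtures were used for multiscale approximation, without an ordering, by Naulet & Rousseau (2016).

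## APPENDIX

Throughout, $\epsilon$ is sufficiently small and $\ell=\log(1/\epsilon)$. Positive constants $c,C$ may change between occurrences. They depend only on $\beta$, $A$, the prior and, in Lemma A2, the exponent $B$. We write $u\lesssim v$ for $u\le C\ell^Cv$. The symbols $O$ and $o$ are uniform and hide no logarithms.

Let $\phi_\eta$ be the $N(0,\eta^2)$ density, let $L(u)=1/(1+e^{-u})$, and put

$$
L_c(u)=L(u)-L(u-c)=(1-e^{-c})L(u)L(c-u). \tag{A1}
$$

For $|{\rm Im}\,u|<1$, we have ${\rm Re}\,L(u)>0$ and $|L(u)|\le\min(1,e^{{\rm Re}\,u})$. We also use Carathéodory's inequality: if $H$ is holomorphic with ${\rm Re}\,H\ge0$ on $|z-y|<s$, and $H(y)$ is real, then

$$
|H(z)-H(y)|\le4H(y)|z-y|/s\qquad(|z-y|\le s/2). \tag{A2}
$$

The first lemma gives an approximation that is both positive and one-sided; see Hu et al. (1997) for related forms of constrained approximation. Its proof uses the classical device of weighted Fekete nodes.

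**LEMMA A1.** *Let $r\ge1$, let $U\in C^r[-1,1]$ be nonnegative, and let $\omega=\max U^{(r)}-\min U^{(r)}$. Here $C^r$ means $r$ times continuously differentiable. There is a polynomial $S$ of degree at most $r$ such that $0\le S\le U\le S+2^{r+1}(r+2)\omega$ on $[-1,1]$.*

*Proof of Lemma* A1. By adding a constant and taking a limit, we may assume $U>0$. Choose $z_0,\ldots,z_r\in[-1,1]$ to maximize $\prod_{i<j}|z_i-z_j|/\prod_iU(z_i)$. Write the interpolant of $U$ at these nodes as $Q=\sum_ic_iN_i$, where $N_i(y)=\prod_{j\ne i}(y-z_j)$ and $c_i=U(z_i)/N_i(z_i)$. Maximality gives $|c_iN_i|\le U$.

Let $M=\max_j|c_j|=|c_i|$, so that $|Q|\le(r+1)2^rM$. By Newton's formula, $U(y)-Q(y)$ equals $N_i(y)$ times a difference of two divided differences of $U$ of order $r$. Hence

$$
|U-Q|\le\omega|N_i|\le\min(2^r\omega,\ \omega U/M).
$$

If $M\le\omega$, then $U\le(r+2)2^r\omega$, and we take $S=0$. Otherwise take $S=Q/(1+\omega/M)$. Then $0\le S\le U$ and $U-S\le2\omega U/M\le2^{r+1}(r+2)\omega$. $\square$

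**LEMMA A2.** *Fix $\beta>0$ and $B\ge1$, and let $4\le R\le\ell^B$. Let $F_0\ge\cdots\ge F_k$ be distribution functions whose densities satisfy*

$$
\|\log f_t\|_{C^\beta[-3R,3R]}\le\ell^B,\qquad\int_{|y|>R-2}f_t(y)\,dy\le\epsilon^2 .
$$

*There are random finite sums $g_t(y)=\sum_hp_h\phi_{\varsigma_h}\{y-\mu_h(t)\}$ with the following properties. The weights $p_h>0$, which need not sum to one, and the widths $\varsigma_h\in[\epsilon^C,1]$ do not depend on $t$. Each sequence $\mu_h(t)$ is nondecreasing and lies in $[-R-1,R+1]$. If $N$ is the number of terms plus the total number of strict increases of these sequences, then for every $t$,*

$$
E(N)\lesssim\epsilon^{-1-2/\beta},\qquad E\int_{|y|>R-1}g_t(y)\,dy\lesssim\epsilon^2,
$$

$$
E\{g_t(y)-f_t(y)\}^2\lesssim\epsilon\min\{\epsilon,f_t(y)\}\qquad(|y|\le R-1).
$$

*The constants do not depend on $k$.*

*Proof of Lemma* A2. Set

$$
r=\lceil\beta\rceil,\quad\sigma=\epsilon^{1/\beta},\quad\Lambda=\lceil\ell^{B+2}\rceil,\quad\rho=\Lambda\sigma,\quad J=\lceil\log_2(1/\epsilon)\rceil,\quad s_j=2^{-j}\sigma\Lambda^{-3}.
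$$

Put $v_j=4^{-j}\Lambda^{-5}$ for $1\le j\le J$ and $v_0=1-\sum_{j=1}^Jv_j$. Let $\Omega(s)=\{z:|{\rm Im}\,z|<s\}$.

Call a quantity negligible if it is $O(\epsilon^{-C}e^{-\Lambda})$. Since $f_t\ge\exp(-\ell^B)$ on $[-3R,3R]$, a negligible quantity is smaller there than $f_t$ times any fixed power of $\epsilon$. On that interval, the Hölder bound shows that $f_t(y')/f_t(y)$ lies in $[1/2,2]$ when $|y-y'|\le\ell^{-C}$, and is $1+o(1)$ when $|y-y'|\le10\rho$. In particular, $f_t\lesssim\min(F_t,1-F_t)$ on $[-2R,2R]$.

*Step* 1: *ordered polynomials.* Fix $a\in\sigma\mathbb Z\cap[-2R,2R]$ and let $I=[a-4\rho,a+4\rho]$. We suppress $a$ in the notation until Step 4. The oscillation of $\rho^rF_t^{(r)}$ on $I$ is $\lesssim\rho^{\beta+1}f_t(a)\lesssim\epsilon\sigma f_t(a)$.

Start with $P_{-1}=1$. For $t=0,\ldots,k$, apply Lemma A1, rescaled to $I$, to $U=P_{t-1}-F_t$. Call the resulting polynomial $S_t$ and put $P_t=P_{t-1}-S_t$. Since $P_{t-1}^{(r)}$ is constant, errors do not accumulate, and on $I$,

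$$
S_t\ge0,\qquad0\le P_t\le1,\qquad0\le P_t-F_t\lesssim\epsilon\sigma f_t(a). \tag{A3}
$$

Let $\|\cdot\|$ be the supremum norm on the complex disc $|z-a|\le4\rho$. For polynomials of degree at most $r$, it is equivalent to both the supremum and the mean absolute value on $I$, with constants depending only on $r$. For a set $W$ of consecutive indices in $\{1,\ldots,k\}$, put $S_W=\sum_{t\in W}S_t$. Nonnegativity gives

$$
\sum_{t\in W}\|S_t\|\le C\|S_W\|\le C. \tag{A4}
$$

Call $W$ complete if $\|S_W-S_W(a)\|<S_W(a)/2$. We claim that

$$
\|S_W\|\le C\rho f_t(a)\quad\text{if }W=\{t_0+1,\ldots,t\}\text{ is not complete}. \tag{A5}
$$

Indeed, (A3) gives $\|P_t-P_t(a)\|\le C\rho f_t(a)$ for every $t$, so

$$
\|S_W\|\le3\|S_W-S_W(a)\|\le C\rho\{f_{t_0}(a)+f_t(a)\}.
$$

Suppose that $f_{t_0}(a)>8f_t(a)$. Then the nonnegative function $F_{t_0}-F_t$ has derivative at least $f_{t_0}(a)/4$ on $[a-\ell^{-C},a]$, so its value at $a$ is at least $\ell^{-C}f_{t_0}(a)/4$. That value is also at most $S_W(a)+P_t(a)-F_t(a)\lesssim\sigma f_{t_0}(a)$. This contradiction proves (A5).

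Partition $\{1,\ldots,k\}$ into consecutive blocks, ending each block as soon as it is complete. Only the last block can be incomplete.

*Step* 2: *splitting an increment by scale.* Let $\mathcal R(s)=\{z\in\Omega(s):|{\rm Re}\,z-a|<3\rho\}$. Fix $t\ge1$ and write $S=S_t$. For $0\le j<J$, define

$$
\Gamma_j(z)=\sum_\zeta\frac{e^{2\Lambda}}{\cosh\{(z-{\rm Re}\,\zeta)/s_j\}},\qquad\chi_j=\frac1{1+\Gamma_j}.
$$

The sum is over the complex roots of $S$ with $|{\rm Im}\,\zeta|\le\Lambda s_j$, and is taken to be empty if $S\equiv0$. On $\Omega(s_j)$, both the real part and the modulus of each summand are within constant factors of $\exp(2\Lambda-|{\rm Re}\,z-{\rm Re}\,\zeta|/s_j)$. Thus, on this strip, $\chi_j$ and $1-\chi_j$ are holomorphic, have nonnegative real parts, and have modulus at most one. If $S\not\equiv0$, they also have the following properties there:

(a) $\chi_j(z)$ is negligible if $z$ is within $\Lambda s_j/2$ of a root;

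(b) $1-\chi_j(z)$ is negligible unless $z$ is within $5\Lambda s_j$ of a root.

We next show that

$$
|(1-\chi_j)S|\le C4^{-j}\Lambda^{-6}\|S\|\quad\text{on }\mathcal R(s_j). \tag{A6}
$$

By (b), we may assume that $z$ and some root both lie within $6\Lambda s_j$ of $y={\rm Re}\,z$. Rescale so that $\rho=1$ and $\|S\|=1$; this distance becomes $\Delta=6\cdot2^{-j}\Lambda^{-3}$. For $|u|\le1$ we have $0\le S(y+u)\le S(y)+uS'(y)+Cu^2$, which gives Glaeser's inequality $|S'(y)|\le CS(y)^{1/2}$. Evaluating the Taylor expansion about $y$ at the root yields $S(y)\le C\Delta S(y)^{1/2}+C\Delta^2$. Hence $S(y)\le C\Delta^2$ and $|S(z)|\le C\Delta^2$, proving (A6).

Put $\chi_J=1$ and $\theta_{jt}=\chi_j\prod_{i<j}(1-\chi_i)$ for $0\le j\le J$. Then $\sum_j\theta_{jt}=1$. By (A6), $|\theta_{jt}S_t|\le C4^{-j}\Lambda^{-6}\|S_t\|$ on $\mathcal R(s_j)$ for $j\ge1$.

*Step* 3: *balancing the scales.* On a complete block $W$, let $\Theta_j=\sum_{t\in W}\theta_{jt}S_t$ and define

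$$
\kappa_0=v_0S_W/\Theta_0,\qquad\kappa_j=(v_jS_W-\Theta_j)/\Theta_0\quad(1\le j\le J).
$$

Completeness, (A4) and (A6) give $\Theta_0/S_W=1+O(\Lambda^{-6})$ on $\mathcal R(s_0)$, and $\Theta_j/S_W=O(v_j/\Lambda)$ on $\mathcal R(s_j)$ for $j\ge1$. Therefore $\kappa_j$ is holomorphic on $\mathcal R(s_j)$, with

$$
\kappa_0=1+O(\Lambda^{-5}),\qquad\kappa_j=v_j\{1+O(1/\Lambda)\}\quad(j\ge1).
$$

On an incomplete last block, put $\kappa_j=v_j$. In both cases $\sum_j\kappa_j=1$. Using the block that contains $t$, define

$$
D_{jt}=\{1_{(j\ge1)}\theta_{jt}+\kappa_j\theta_{0t}\}S_t .
$$

These functions are nonnegative at real points of $\mathcal R(s_j)$, and

$$
\sum_jD_{jt}=S_t,\qquad\sum_{t\in W}D_{jt}=v_jS_W\ \text{ for each complete block }W,
$$

$$
|D_{jt}-v_jS_t|\le C4^{-j}\Lambda^{-5}\|S_t\|\quad\text{on }\mathcal R(s_j). \tag{A7}
$$

When $D_{jt'}-v_jS_{t'}$ is summed over $t'\le t$, complete blocks contribute zero, and any remaining indices form an incomplete set ending at $t$. By (A4) and (A5),

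$$
\Big|\sum_{t'=1}^t(D_{jt'}-v_jS_{t'})\Big|\le C4^{-j}\Lambda^{-5}\rho f_t(a)\quad\text{on }\mathcal R(s_j). \tag{A8}
$$

For $j<J$ and $z\in\mathcal R(s_j/\Lambda)$, we have the following dichotomy: either $|D_{jt}(z)|\le Ce^{-\Lambda}\|S_t\|$, or $D_{jt}(z)$ has argument $o(1)$. If $z$ is within $\Lambda s_j/2$ of a root, then both $\chi_j(z)$ and $\chi_0(z)$ are $O(e^{-\Lambda})$, which gives the first alternative. Otherwise $S_t(z)=S_t({\rm Re}\,z)\{1+O(\Lambda^{-2})\}$. The factor $\kappa_j$ has argument $O(1/\Lambda)$, and by (A2) so does each nonzero factor $\chi_i$ or $1-\chi_i$ with $i\le j$. Since $J/\Lambda\to0$, the second alternative follows.

*Step* 4: *joining the intervals.* Define

$$
\psi_a(z)=L_1\{(z-a)/\sigma\},\qquad Q_a(z)=a+\int_a^zL_{4\Lambda}\{(u-a+2\rho)/\sigma\}\,du .
$$

By (A1), $|\psi_a(z)|\le C\exp(-|{\rm Re}\,z-a|/\sigma)$ on $\Omega(\sigma)$. On this strip, $\sum_a\psi_a-1$ is negligible when $|{\rm Re}\,z|\le R+2$, by telescoping. By (A2), $\psi_a$ has argument $O(1/\Lambda)$ on $\Omega(\sigma/\Lambda)$.

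The map $Q_a$ sends the real line into $(a-2\rho,a+2\rho)$, and $|Q_a'|\le1$ on $\Omega(\sigma)$. It therefore sends $\Omega(s)$ into $\mathcal R(s)$ for $s\le\sigma$. Also, $Q_a(z)-z$ is negligible for $z\in\Omega(\sigma)$ with $|{\rm Re}\,z-a|\le\rho$. Restoring the index $a$, put

$$
G^j_t(z)=\sum_a\psi_a(z)\Big(v_jP_{a,0}-\sum_{t'=1}^tD_{a,jt'}\Big)\{Q_a(z)\},\qquad G_t=\sum_{j=0}^JG^j_t=\sum_a\psi_a\,(P_{a,t}\circ Q_a).
$$

By (A4) and (A7), $G_t^j$ is holomorphic on $\Omega(s_j)$, and

$$
|G^j_t|\le Cv_j\quad\text{on }\Omega(s_j). \tag{A9}
$$

Let $y$ be real with $|y|\le R+1$, and let $|z-y|<\sigma$. Terms with $|{\rm Re}\,z-a|>\rho$ are negligible. For the other terms, (A3) and equivalence of norms show that $P_{a,t}(z)$ differs by $\lesssim\epsilon\sigma f_t(y)$ from the Taylor polynomial of $F_t$ of degree $r$ about $y$. Hence so does $G_t(z)$. Cauchy's estimate gives

$$
|G_t(y)-F_t(y)|\lesssim\epsilon\sigma f_t(y),\qquad|G_t'(y)-f_t(y)|\lesssim\epsilon f_t(y), \tag{A10}
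$$

and $G_t'(z)=f_t(y)\{1+o(1)\}$ for $|z-y|\le\sigma/2$. By (A8), $|G_t^j-v_jG_t|\le C4^{-j}\Lambda^{-5}\rho f_t(y)$ on $|z-y|<s_j$. Since $\rho/s_j=2^j\Lambda^4$, a second use of Cauchy's estimate gives, on the respective discs $|z-y|\le s_j/2$,

$$
(G^0_t)'(z)=f_t(y)\{1+o(1)\},\qquad|(G^j_t)'(z)|\le C2^{-j}\Lambda^{-1}f_t(y)\quad(j\ge1). \tag{A11}
$$

On the real line, $0\le G_0^j-G_k^j\le G_0-G_k$. Thus (A10), the tail assumption and $f_t\lesssim\min(F_t,1-F_t)$ give

$$
0\le G_0^j(y)-G_k^j(y)\lesssim\epsilon^2\qquad(R-1\le|y|\le R+1). \tag{A12}
$$

For $j<J$, the dichotomy in Step 3 shows that ${\rm Re}(G^j_{t-1}-G^j_t)\ge-e_t$ on $\Omega(s_j/\Lambda)$, where $e_t=Ce^{-\Lambda}\sum_a\|S_{a,t}\|$. By (A4), $\sum_te_t$ is negligible. Subtract the constant $\sum_{t'\le t}e_{t'}$ from each $G_t^j$. This preserves (A9)–(A12) and ensures that

$$
{\rm Re}(G^j_{t-1}-G^j_t)\ge0\quad\text{on }\Omega(s_j/\Lambda)\qquad(j<J). \tag{A13}
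$$

*Step* 5: *masses and flows on lattices.* Put $\eta_j=s_j\Lambda^{-4}$ and $\delta_j=\eta_j/\Lambda$. Fix $j<J$ and $i\in\{0,j\}$. We represent $G^i$ by kernels of width $\eta_j$ that move on $\delta_j\mathbb Z$ in jumps of length $\eta_i$, which is an integer multiple of $\delta_j$.

Let $\xi=\eta_iU+\eta_jZ$, where $U$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable conditioned on $|Z|\le\Lambda$. Define

$$
\mathcal KH(z)=E\,H(z-\xi),\qquad T=\sum_{m=0}^{\Lambda-1}(1-\mathcal K)^m .
$$

This is an iterated bias correction like that of Kruijer et al. (2010). Suppose that $H$ is holomorphic and bounded by $M$ on the disc of radius $s_i/(2\Lambda)$ about $z$. The quantity $(1-\mathcal K)^mH(z)$ is an average of $m$th differences with steps at most $2s_i\Lambda^{-3}$. For $m\le\Lambda$, Cauchy's estimate bounds it by $(2s_i\Lambda^{-3})^mm!(4\Lambda/s_i)^mM\le(8/\Lambda)^mM$. As $\mathcal KT=1-(1-\mathcal K)^\Lambda$,

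$$
|TH(z)-H(z)|\le16M/\Lambda,\qquad|\mathcal KTH(z)-H(z)|\le e^{-\Lambda}M. \tag{A14}
$$

Let $c_t=TG^i_t$, which is holomorphic and bounded by $Cv_i$ on $\Omega(s_i/2)$. By (A2), (A13) and (A14), on the real line,

$$
0\le c_{t-1}-c_t\le2(G^i_{t-1}-G^i_t). \tag{A15}
$$

Define system $(i,j)$ as follows. At time $t$, the site $u\in\delta_j\mathbb Z$ has the signed mass

$$
m_t(u)=(\delta_j/\eta_i)\{c_t(u)-c_t(u-\eta_i)\}.
$$

At step $t\ge1$, the nonnegative amount $(\delta_j/\eta_i)\{c_{t-1}(u)-c_t(u)\}$ flows from $u$ to $u+\eta_i$. Then $m_t(u)-m_{t-1}(u)$ equals inflow minus outflow.

The ratio $m_t(u)/\delta_j$ is the average of $T(G_t^i)'$ over $[u-\eta_i,u]$. For $|u|\le R$, (A11) and (A14) show that it equals $f_t(u)\{1+o(1)\}$ if $i=0$, and is $O\{2^{-j}f_t(u)/\Lambda\}$ if $i=j\ge1$.

We use the following bound for the trapezoidal rule (Trefethen & Weideman, 2014, Theorem 5.1). Suppose that $H$ is holomorphic on $\Omega(\eta)$, tends uniformly to zero at infinity, and has $L_1$ norm at most $M$ on each horizontal line. Then

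$$
\Big|\delta\sum_{u\in\delta\mathbb Z}H(u)-\int H\Big|\le2M/(e^{2\pi\eta/\delta}-1).
$$

Apply this to $H(u)=\delta_j^{-1}m_t(u)\phi_{\eta_j}(y-u)$, with $\eta=\eta_j$, $\delta=\delta_j$ and $M\le C/\eta_i$. The error is negligible. The integral is $\mathcal Kc_t'(y)$, apart from the negligible effect of truncating $Z$. By (A14), for $|y|\le R-1$,

$$
\sum_{u\in\delta_j\mathbb Z}m_t(u)\phi_{\eta_j}(y-u)-(G_t^i)'(y)\quad\text{is negligible}. \tag{A16}
$$

The sites with $|u|>R$ contribute negligibly to this sum.

We now remove the negative masses. Put $w_j=2^{-j-1}$ for $1\le j<J$ and $w_0=1-\sum_{j=1}^{J-1}w_j$. Network $j$ consists of $w_j$ times system $(0,j)$, to which system $(j,j)$ is added when $j\ge1$. Its masses $m_{jt}$ satisfy

$$
0\le m_{jt}(u)\le2w_j\delta_jf_t(u)\qquad(|u|\le R). \tag{A17}
$$

Keep only the sites in $[-R,R]$. Let flows entering this interval start from an extra site at $-R-1$, which initially holds exactly their total. Let flows leaving it end at an initially empty site at $R+1$. In system $(i,j)$, at most $\eta_i/\delta_j$ arcs cross each endpoint. By (A12) and (A15), the two extra sites therefore always have mass $\lesssim\epsilon^2$.

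Let $\bar g_t(y)=\sum_{j<J}\sum_um_{jt}(u)\phi_{\eta_j}(y-u)$. For $|y|\le R-1$, (A16) shows that this differs negligibly from $G_t'(y)-(G_t^J)'(y)$. Since $2^{-J}\le\epsilon$, the bounds (A10), (A11) and (A17) give

$$
|\bar g_t(y)-f_t(y)|\lesssim\epsilon f_t(y)\quad(|y|\le R-1),\qquad\int_{|y|>R-1}\bar g_t\lesssim\epsilon^2. \tag{A18}
$$

Network $j$ has total mass $\lesssim2^{-j}$. The sum of its flows over all arcs and steps telescopes in $t$, and by the bound on $c_t$ it is

$$
\lesssim w_j/\eta_0+v_j/\eta_j\lesssim2^{-j}/\sigma. \tag{A19}
$$

*Step* 6: *rounding.* Represent network $j$ on an acyclic graph with vertices $(u,t)$. The flows at step $t$ join vertices within layer $t$. A holding arc carries $m_{jt}(u)$ from $(u,t)$ to $(u,t+1)$, or to a sink when $t=k$. A source supplies $m_{j0}(u)$ to $(u,0)$. Flow is conserved at every $(u,t)$.

Measure this flow in units of $\epsilon\delta_j$. A polytope of flows with integer lower and upper bounds on the arcs has integer vertices (Hoffman & Kruskal, 1956). Our flow is therefore the expectation of a random integer flow that equals, on each arc, its floor or its ceiling.

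Decompose the integer flow into unit paths from source to sink. Each path defines one term of $g_t$, with weight $\epsilon\delta_j$, width $\eta_j$, and $\mu_h(t)$ equal to the site at which the path leaves layer $t$. This sequence is nondecreasing, and each strict increase uses at least one arc within a layer. By (A19) and the bound on the total mass,

$$
E(N)\lesssim\sum_{j<J}\frac{2^{-j}/\sigma}{\epsilon\delta_j}\lesssim\frac1{\epsilon\sigma^2}=\epsilon^{-1-2/\beta}.
$$

We have $E(g_t)=\bar g_t$, so the tail bound follows from (A18). Each mass in network $j$ changes by at most $\epsilon\delta_j$, so $|g_t-\bar g_t|\le CJ\epsilon$. Nonnegativity gives $E|g_t-\bar g_t|\le2\bar g_t$. Hence $E(g_t-\bar g_t)^2\lesssim\epsilon\min(\epsilon,\bar g_t)$. Combining this with (A18) and $f_t\lesssim1$ completes the proof. $\square$

*Proof of Theorem* 4. Let $f_t$ and $F_t$ be the true density and distribution function at $x=t/k$, and let $Z_t=\log\{F_t/(1-F_t)\}$. Assumption 1 gives $|Z_t(0)|\le C$, and Assumption 2 gives $Z_t'\ge1/A$. The same holds at every $x$, so

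$$
F^0_x(-y)+1-F^0_x(y)\le Ce^{-y/A}\qquad(y\ge0). \tag{A20}
$$

Take $R=6A\ell$. To control the Hellinger distance in the tails, we apply Lemma A2 separately to layers of quantiles. For integers $|b|\le3\ell$, put

$$
\omega_b(z)=L_\ell\{\ell(z-b)\},\qquad M_b=\int\omega_b(z)L'(z)\,dz,\qquad f_{bt}=f_t\,\omega_b(Z_t)/M_b .
$$

By (A1), $\omega_b\ge1/8$ on $[b,b+1]$ and $\omega_b(z)\le\exp\{-\ell\,{\rm dist}(z,[b,b+1])\}$. Thus $ce^{-|b|}\le M_b\le Ce^{-|b|}$. Each $f_{bt}$ is a density whose distribution function is an increasing function of $F_t$, the same function for all $t$. The layers are therefore stochastically ordered in $t$. By (A20), each has mass at most $C\epsilon^3\le\epsilon^2$ outside $[-R+2,R-2]$.

On $[-3R,3R]$, Assumption 1 implies $f_t\lesssim\min(F_t,1-F_t)$, as in Lemma A2. Hence $|\log F_t|\lesssim1$ and $(\log F_t)'=\exp(\log f_t-\log F_t)\lesssim1$. Each use of this identity gains one derivative, so $\|\log F_t\|_{C^\beta[-3R,3R]}\lesssim1$. The same holds for $\log(1-F_t)$, and therefore for $Z_t$. All derivatives of $\log L$ are bounded, so (A1) gives $\|\log f_{bt}\|_{C^\beta[-3R,3R]}\le\ell^B$ for some $B=B(\beta,A)\ge2$.

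Let $g_{bt}$ be the random sums supplied by Lemma A2, and put $g_t=\sum_bM_bg_{bt}$. For $|y|\le R-1$,

$$
M_b^2E(g_{bt}-f_{bt})^2/f_t\lesssim\min\{\epsilon^2M_b^2/f_t,\ \epsilon M_b\,\omega_b(Z_t)\}\le C\epsilon^2M_b .
$$

For the last inequality, Assumption 2 gives $f_t\ge cM_b$ when $|Z_t-b|\le2$, and otherwise $\omega_b(Z_t)\le\epsilon$.

By telescoping, $0\le1-\sum_b\omega_b(z)\le2\epsilon^2$ for $|z|\le3\ell-3$. Thus $f_t-\sum_bM_bf_{bt}$ lies between zero and $f_t$ and has integral $O(\epsilon^2)$. There are $O(\ell)$ layers, so the Cauchy–Schwarz inequality yields

$$
E\int(g_t^{1/2}-f_t^{1/2})^2\le E\int_{|y|\le R-1}\frac{(g_t-f_t)^2}{f_t}+E\int_{|y|>R-1}(g_t+f_t)\lesssim\epsilon^2 .
$$

By Markov's inequality, some realization has size $N\lesssim\epsilon^{-1-2/\beta}$ and squared Hellinger error $\lesssim\epsilon^2$ on average over $t=0,\ldots,k-1$. Its total weight does not depend on $t$, and the square root of that weight differs from one by at most $\|g_t^{1/2}-f_t^{1/2}\|_2$. Normalizing the weights therefore at most doubles each Hellinger distance.

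Set $\gamma_{h0}=\mu_h(0)$ and $\gamma_{hl}=\mu_h(l)-\mu_h(l-1)$ in (2). The resulting mixture equals $g_t$ throughout $[t/k,(t+1)/k]$, except on intervals of total length at most $N/k\lesssim\epsilon^3$.

It remains to compare $f_x^0$ with $f_{\lfloor kx\rfloor}$. Let $\eta=\epsilon^{2+2/\beta}$. Assumption 1 and (A20) give $\|f^0_x-f^0_x*\phi_\eta\|_1\le C\eta^{\min(\beta,1)}\le C\epsilon^2$. Let $\bar\mu(x)$ be the conditional mean, which is bounded and nondecreasing. The quantile coupling gives

$$
\|(f_{x'}^0-f_x^0)*\phi_\eta\|_1\le\{\bar\mu(x')-\bar\mu(x)\}/\eta\qquad(x\le x').
$$

Consequently $\int_0^1\|f_x^0-f_{\lfloor kx\rfloor}\|_1\,dx\le C\epsilon^2+C/(k\eta)\le C\epsilon^2$. Squared Hellinger distance is at most $L_1$ distance, so the theorem follows. $\square$

*Proof of Theorem* 1. We first prove (b). Take $g$ and $k$ from Theorem 4 and replace $g$ by $(1-\epsilon^2)g+\epsilon^2\phi$. Let $N$ be its size and $\tau^*$ its largest precision. With prior probability at least $\epsilon^C$, the number of basis functions is this $k$ and

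$$
\alpha\in[1/2,1],\qquad\lambda,\nu_0\in[1,2],\qquad|m_0|\le1,\qquad b_\tau\tau^*\in[1,2].
$$

Write the weights of $g$ in stick-breaking form, with last fraction equal to one. For each component of $g$, require the corresponding $V_h$, $\tau_h$, $\gamma_{h0}$ and nonzero $\gamma_{hl}$ to lie within $\epsilon^{C_1}$ of their values in $g$, and require the other $\gamma_{hl}$ to vanish. A prescribed pattern with $j$ nonzero coefficients has probability at least $e^{-1}(k+1)^{-j}$. Every prior density involved is at least $\exp(-C\ell^2)$ on the required range. The whole event therefore has probability at least $\exp(-CN\ell^2)$.

If $C_1$ is large enough, then on this event $\sup_x\|f_x-g_x\|_1\le\epsilon^2$ and $f_x(y)\ge c\epsilon^2e^{-y^2}$. By Assumption 1,

$$
\log\{f_x^0(y)/f_x(y)\}\le H(y)=C\ell+C(1+|y|)^{A+2}.
$$

For $0<u\le e^H$ and $H\ge1$, both $u\log u-u+1$ and $u\log^2u$ are at most $CH^2(u^{1/2}-1)^2$; for $u\le1$ the factor $H^2$ can be omitted. Apply this with $u=f_x^0(y)/f_x(y)$. With $R=6A\ell$, Theorem 4 and (A20) give

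$$
\max\{K_1(f),K_2(f)\}\le CH(R)^2\int_0^1\!\!\int\{f_x^{1/2}-(f_x^0)^{1/2}\}^2\,dy\,dx+C\sup_x\int_{|y|>R}H^2f_x^0\,dy\lesssim\epsilon^2 .
$$

Replacing $\epsilon$ by $\epsilon\ell^{-C}$ proves (b).

For (a), we use the quantile curves, as in Lemma A1 of Wang & Dunson (2011). The functions $x\mapsto(F_x^0)^{-1}\{(h-1/2)/m\}$ $(h=1,\ldots,m)$ are bounded and nondecreasing on $[0,1]$. For each $x$, the equally weighted normal mixture with these means and width $\eta$ converges in $L_1$ to $f_x^0$ as $m\to\infty$ and then $\eta\to0$. The linear interpolants of the curves at the points $l/k$ converge almost everywhere as $k\to\infty$. By dominated convergence, $f^0$ is a limit in $d$ of finite mixtures (1)–(2) with nondecreasing means.

Perturbing parameters as above shows that, for all $w\in(0,1)$ and $\delta>0$, the set

$$
\big\{f:\ d\{f,(1-w)f^0+w\phi\}<\delta,\ \ f_x(y)\ge cwe^{-y^2}\text{ for all }x,y\big\}
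$$

has positive prior probability. This proves the first assertion. Now fix $w$ and take any sequence from these sets with $\delta\to0$. Along it, $\log(f^0/f)$ is bounded above by the integrable function $\log^+f^0+y^2-\log(cw)$, and converges in probability to a limit no larger than $-\log(1-w)$. Fatou's lemma gives $\limsup K_1(f)\le-\log(1-w)$. Choosing $w$ and then $\delta$ small proves the second assertion. $\square$

*Proof of Theorem* 2. Let $\epsilon_n=n^{-\beta/(3\beta+2)}(\log n)^{C_2}$, with $C_2$ so large that the neighbourhood in Theorem 1(b) has prior probability at least $\exp(-n\epsilon_n^2)$. Lemma 8.1 of Ghosal et al. (2000) states that the likelihood ratio, averaged over this neighbourhood, is at least $\exp(-2n\epsilon_n^2)$ except on an event of probability at most $(n\epsilon_n^2)^{-1}$. Outside that event, the posterior denominator is at least $\exp(-3n\epsilon_n^2)$.

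We truncate the stick-breaking series, as in Shen et al. (2013). Let $m=\lceil n\epsilon_n^2\log^2n\rceil$, let $N_h$ count the nonzero $\gamma_{hl}$ with $l\ge1$, and put

$$
\mathcal S_n=\Big\{\sum_{h>m}p_h\le1/n,\ \ \sum_{h\le m}N_h\le3m\Big\}.
$$

Given $\alpha$, the variable $(\sum_{h>m}p_h)^\alpha$ has mean $2^{-m}$, so the first condition fails with conditional probability at most $n^\alpha2^{-m}$. Also, ${\rm pr}(\alpha>Cn\epsilon_n^2)\le\exp(-5n\epsilon_n^2)$. Given $k$, the $N_h$ are independent and $E(e^{N_h}\mid k)\le e^{e-1}$, so the second condition fails with probability at most $e^{-m}$. Thus $\Pi(\mathcal S_n^c)\le3\exp(-5n\epsilon_n^2)$ for large $n$.

The set $\mathcal S_n$ does not bound the precisions, so we build tests from comparison sets, following Yatracos (1985). Choose a step function $\tilde\phi$ with at most $n^C$ steps and $\|\tilde\phi-\phi\|_1\le1/n$. For $f\in\mathcal S_n$, form $\tilde f$ by keeping the first $m$ components, replacing $\phi$ by $\tilde\phi$, and moving the nonzero parameters to nearby rational values, so that $d(f,\tilde f)\le3/n$. The sets $\mathcal A_f=\{(x,y):\tilde f_x(y)>f_x^0(y)\}$ form a countable class. Writing $\mathbb P_f$ for the law of $(X,Y)$ under $f$, we have

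$$
\mathbb P_f(\mathcal A_f)-\mathbb P_{f^0}(\mathcal A_f)\ge d(f,f^0)/2-6/n. \tag{A21}
$$

This class picks out at most $n^{Cm}$ subsets of any $2n$ points. To see this, note that $m\le n$ for large $n$ and that the $m$ mean curves have at most $7m$ linear pieces in total. There are at most $n^{Cm}$ ways to choose the numbers of pieces and assign the ordered predictor values to them.

Given these choices, the step of $\tilde\phi$ used by each point in each component is determined by the signs of at most $n^C$ affine functions. Their variables are the slopes, the intercepts and the widths $\tau_h^{-1/2}$, at most $15m$ in all. Given those signs, membership of $\mathcal A_f$ is determined by the signs of $2n$ affine functions of the $m$ variables $p_h\tau_h^{1/2}$. Since $M$ affine functions of $D$ variables have at most $(CM)^D$ sign patterns, the count follows.

Let $t_n=\epsilon_n\log^2n$ and let $\mathbb P_n$ be the empirical measure. Reject $f^0$ when

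$$
\sup_{f\in\mathcal S_n}|\mathbb P_n(\mathcal A_f)-\mathbb P_{f^0}(\mathcal A_f)|>t_n .
$$

As $nt_n^2\ge2$, the inequality of Vapnik & Chervonenkis (1971) bounds the probability of rejection under $f^0$ by $4\exp(-nt_n^2/8)$ times the number of subsets just counted. This is at most $\exp(-nt_n^2/16)$ for large $n$. If $f\in\mathcal S_n$ and $d(f,f^0)>6t_n$, then (A21) and Hoeffding's inequality bound the probability of acceptance under $f$ by $\exp(-2nt_n^2)$. Fubini's theorem now gives

$$
E_0\,\Pi\{d(f,f^0)>6t_n\mid(X_i,Y_i)_{i\le n}\}\le\frac1{n\epsilon_n^2}+e^{-nt_n^2/16}+e^{3n\epsilon_n^2}\big(e^{-2nt_n^2}+3e^{-5n\epsilon_n^2}\big).
$$

The right-hand side is $O\{n^{-(\beta+2)/(3\beta+2)}\}=o(t_n)$, uniformly. This proves contraction. The risk bound follows because $d$ is convex and at most two, and averaging preserves stochastic ordering. $\square$

*Proof of Theorem* 3. Let $\Psi$ be a nonzero smooth function supported in $(0,1)$. For small $\sigma$, put $M=\lceil\sigma^{-\beta-1}\rceil$ and $M'=\lfloor1/\sigma\rfloor$. For $\omega\in\{0,1\}^{MM'}$, define

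$$
F_x^\omega(y)=L(y-x)+c_0\sigma^{\beta+1}\sum_{i=0}^{M-1}\sum_{j=0}^{M'-1}\omega_{ij}\Psi(Mx-i)\Psi(y/\sigma-j).
$$

The perturbation is supported in the unit square, where $L'(y-x)$ is bounded below. Its derivative in $x$ is $O(c_0)$. Its derivative in $y$ is $O(c_0\sigma^\beta)$ and has $C^\beta$ norm $O(c_0)$ as a function of $y$. For small $c_0$, each $F^\omega$ is therefore increasing in $y$ and decreasing in $x$, and its densities $f^\omega$ belong to $\mathcal F(\beta,A)$ for all sufficiently large $A$.

The distance $d(f^\omega,f^{\omega'})$ equals $c\sigma^{\beta+1}/M$ times the Hamming distance between $\omega$ and $\omega'$. When the Hamming distance is one, the Kullback–Leibler divergence for one observation is at most $C\sigma^{2\beta+1}/M\le C\sigma^{3\beta+2}$. Take $\sigma=n^{-1/(3\beta+2)}$, so that the divergence for $n$ observations is bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the maximal expected Hamming loss of any estimator of $\omega$ below by $cMM'$. The minimax risk in $d$ is consequently at least $c\sigma^\beta$.

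For the second assertion, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies $2^{MM'/8}$ vectors at pairwise Hamming distance at least $MM'/8$. Take $\sigma=C\epsilon^{1/\beta}$, with $C$ so large that the corresponding densities are more than $3\epsilon$ apart in $d$. By Pinsker's inequality, their neighbourhoods $\{K_1\le\epsilon^2\}$ are disjoint. One of them has $\Pi'$-probability at most $2^{-MM'/8}\le\exp(-c\,\epsilon^{-1-2/\beta})$. $\square$
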